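# CHARACTERIZATIONS OF RECURSIVE CLUSTERING ALGORITHMS BY TIE ADMISSIBILITY: A CONVERSE TO THE LANCE AND WILLIAMS FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agglomerative algorithm is called tie admissible if the distance it computes between two clusters does not depend on how ties were broken while those clusters were built. This paper studies general recurrences in three distances and three cluster sizes, applied to arbitrary positive dissimilarities. A recurrence is assumed only to be symmetric, continuous, increasing and unbounded, and to leave equidistant clusters equidistant. It is proved that a strictly increasing recurrence is tie admissible if and only if, on a suitable monotone scale, it belongs to an explicit one-parameter family of Lance and Williams algorithms containing average linkage and Ward's method. If strictness is replaced by invariance under a change of unit, the only further solutions are farthest neighbor and a class of chaining algorithms containing nearest neighbor. Among the unit invariant recurrences, the chaining algorithms are exactly those whose dendrogram is a continuous function of the data.

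Clustering admissibility  Tie admissibility  Lance and Williams algorithms  Average linkage  Ward's method  Functional equations

## 1. TIE ADMISSIBLE CLUSTERING ALGORITHMS

Fisher and Van Ness[1] proposed choosing a clustering algorithm by listing the conditions it ought to satisfy. Chen and Van Ness[2] carried this out for monotone admissibility, and found that nearest and farthest neighbor are the only survivors in the family of Lance and Williams.[3] Results of this kind take the Lance and Williams formula as given and solve for its coefficients. They leave open why that formula should be used, and whether good algorithms of the same computational type have been overlooked. Here the formula and its coefficients are both derived from an admissibility condition.

A *data set* is a finite set with distances $d(p,q)=d(q,p)>0$ for $p\ne q$. As in reference (2), the triangle inequality is not assumed. An agglomerative algorithm begins with singletons and repeatedly merges a closest pair of clusters $A,B$. The number $d(A,B)$ is the *height* of the merge. Any of the tied closest pairs may be chosen, and each possible sequence of merges is called a *run*. Clusters $A,B,C,K$ will have sizes $a,b,c,k$. After a merge, the new distances are

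$$d(A\cup B,C)=F_{a,b,c}\big(d(A,C),\,d(B,C),\,d(A,B)\big). \tag{1}$$

**Definition 1.** An *update rule* is a family of continuous functions $F_{a,b,c}(x,y,z)$, defined for $x,y\ge z>0$, such that

(U1) $F_{a,b,c}(x,y,z)=F_{b,a,c}(y,x,z)$;

(U2) $F_{a,b,c}(x,y,z)<F_{a,b,c}(x',y',z)$ whenever $x<x'$ and $y<y'$;

(U3) $F_{a,b,c}(z,z,z)=z$, and $F_{a,b,c}(x,x,z)\to\infty$ as $x\to\infty$.

The rule is *strict* if it is strictly increasing in $x$ and in $y$ separately. It is *unit admissible* if $F_{a,b,c}(\lambda x,\lambda y,\lambda z)=\lambda F_{a,b,c}(x,y,z)$ for all $\lambda>0$. We write $f=F_{1,1,1}$.

Every update rule is nondecreasing in $x$ and $y$, so $F\ge z$ and heights never decrease. Unit admissibility is the counterpart of monotone admissibility in which only the unit of measurement may change. Definition 1 covers the algorithms in Table 1. It excludes the centroid and median methods, whose heights can decrease.

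A Lance and Williams rule of order $r$ makes $F^r$ a linear combination of $x^r$, $y^r$, $z^r$ and $|x^r-y^r|$. Its coefficients are allowed here to depend on all three sizes. No such form is assumed in Definition 1.

**Definition 2.** An update rule is *tie admissible* if any two runs on the same data set that arrive at the same clustering assign the same distances between its clusters.

The runs are not required to arrive at the same clustering. The condition only asks that the distance between two clusters be well defined. Lemma 5 shows that it is equivalent to a stability property on data without ties.

Müllner[4] records which of seven standard formulas give distances independent of the order of merging. Gagolewski *et al.*[5] determine which linkages in two classes of ordered weighted averages obey the Lance and Williams formula. Ackerman and Ben-David[6] characterize the linkage-based algorithms as a class. These works do not determine which functions can occur in equation (1). The answer involves the following two families.

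A *scale* is a continuous strictly increasing function $\varphi:(0,\infty)\to\mathbb R$. The scale of order $r$ is $\varphi_r(x)=x^r/r$, with $\varphi_0(x)=\log x$.

**Definition 3.** Let $-1<\theta\le\infty$, and let $\varphi$ be a scale, unbounded above if $\theta<\infty$. Put

$$u_{ab}=\frac{ab}{2}\left(\frac{1+\theta}{a+\theta}+\frac{1+\theta}{b+\theta}\right). \tag{2}$$

The rule $W(\varphi,\theta)$ is defined by

$$u_{a+b,c}\,\varphi(F)=u_{ac}\,\varphi(x)+u_{bc}\,\varphi(y)-\frac{c\,u_{ab}}{a+b+\theta}\,\varphi(z). \tag{3}$$

For $\theta=\infty$, $u_{ab}=ab$ and the last term is absent.

We call $W(\varphi_r,\infty)$ *average linkage of order $r$*. These power mean linkages were studied by Fernández and Gómez.[7] For $\theta=0$, equation (3) reads

$$(a+b+c)\varphi(F)=(a+c)\varphi(x)+(b+c)\varphi(y)-c\,\varphi(z),$$

and we call $W(\varphi_r,0)$ *Ward's method of order $r$*. Order 2 is the method of Ward,[8] and other orders appear in Székely and Rizzo.[9] The idea of a flexible formula containing both average linkage and Ward's method goes back at least to Dallwitz.[10] The point here is that equation (3) is forced.

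**Definition 4.** A *mean* on $[z,\infty)$ is a symmetric function $M$ of finite nonempty lists of numbers in $[z,\infty)$, continuous for each length, with three properties:

- $M(t,\dots,t)=t$;
- $M$ increases strictly when all its entries do;
- $M$ is unchanged when every entry of a sublist is replaced by the mean of that sublist.

Let $M$ be a mean on $[1,\infty)$ that equals 1 whenever some entry is 1. Let $G_{ac}=G_{ca}$ be increasing bijections of $[1,\infty)$, with $G_{11}$ the identity. The corresponding *chaining rule* is defined by

$$G_{a+b,c}(F/z)=M\big(G_{ac}(x/z)^{[a]},\,G_{bc}(y/z)^{[b]}\big), \tag{4}$$

where $t^{[a]}$ denotes $a$ copies of $t$.

The replacement property is that of Kolmogorov[11] and Nagumo.[12] It implies that a sublist may be exchanged for any other of the same length and mean, and that repeating a list does not change its mean. Fodor and Marichal[13] describe the means that are not strictly increasing in each entry.

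Table 1. Common update rules

| Algorithm | Tie admissible | Description |
|---|---|---|
| Nearest neighbor | yes | chaining, $M=\min$, $G_{ac}$ the identity |
| Farthest neighbor | yes | $F=\max(x,y)$ |
| Average linkage | yes | $W(\varphi_1,\infty)$ |
| Group average (order 2) | yes | $W(\varphi_2,\infty)$ |
| Ward | yes | $W(\varphi_2,0)$ |
| Weighted average, flexible method | no | see Corollary 13 |

It will be proved that the strict tie admissible rules are exactly the rules $W(\varphi,\theta)$. The rules that are both unit and tie admissible are exactly the rules $W(\varphi_r,\theta)$, farthest neighbor and the chaining rules.

## 2. NECESSARY AND SUFFICIENT CONDITIONS FOR TIE ADMISSIBILITY

A data set is *without ties* if the closest pair is unique at every stage.

**Lemma 5.** For an update rule, the following are equivalent.

(i) The rule is tie admissible.

(ii) In every run, $d(A,B)$ is determined by $A$, $B$ and the initial distances within $A\cup B$.

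(iii) If a sequence of data sets without ties converges to a data set, and all its members produce a common clustering, then the distances they assign between its clusters converge.

*Proof.* Take a run that has produced $A$ and $B$, and delete all points outside $A\cup B$. What remains is a run on $A\cup B$ with the same $d(A,B)$. Hence (i) implies (ii), and the converse is immediate.

Suppose $d_i\to d$. By continuity, a sequence of merges that is a run for infinitely many $d_i$ is a run for $d$, and its distances converge along those $d_i$. There are finitely many sequences of merges, so (i) implies (iii).

For the converse, we show that each complete run on $d$ is the only run on some data sets arbitrarily near $d$. Give a pair of points, or of clusters present at the same stage, rank $j$ if it is first united by the $j$th merge. For each $j$ in decreasing order, add a small $\varepsilon_j>0$ to the initial distances of rank $j$. This leaves distances of lower rank unchanged. By (U2), it strictly raises all distances of rank $j$, which then exceed the heights of all earlier merges. Distances of higher rank change continuously, so the strict inequalities already obtained survive if $\varepsilon_j$ is small enough. At the end no ties remain. Applying this to two runs, and interleaving the two sequences of data sets, shows that (iii) implies (i). □

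**Lemma 6.** The rules $W(\varphi,\theta)$ and the chaining rules are tie admissible update rules. For $W(\varphi,\theta)$,

$$u_{ab}\,\varphi(d(A,B))=S(A,B)-\frac{b}{a+\theta}S(A)-\frac{a}{b+\theta}S(B), \tag{5}$$

where $S(A,B)$ is the sum of $\varphi(d(p,q))$ over $A\times B$, and $S(A)$ is the sum over unordered pairs of distinct points of $A$. For a chaining rule, the height at which two points are first united is the same in all runs.

*Proof.* Denote the right side of (5) by $\Lambda(A,B)$. Since $S(A\cup B)=S(A)+S(B)+S(A,B)$, comparing coefficients gives

$$\Lambda(A\cup B,C)=\Lambda(A,C)+\Lambda(B,C)-\frac{c}{a+b+\theta}\Lambda(A,B).$$

If every $\varphi(d(p,q))$ is replaced by 1, then $\Lambda(A,B)$ becomes $u_{ab}$. Therefore

$$u_{a+b,c}=u_{ac}+u_{bc}-\frac{c}{a+b+\theta}\,u_{ab}. \tag{6}$$

By (3) and (6), $\varphi(F)-\varphi(z)$ is a combination of $\varphi(x)-\varphi(z)$ and $\varphi(y)-\varphi(z)$ with positive coefficients. These sum to 1 when $\theta=\infty$. Thus (3) defines a strict update rule. Equation (5) follows by induction on the merges and gives tie admissibility.

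A chaining rule clearly satisfies Definition 1. Consider a stage with clusters $A_i$ of sizes $a_i$ and least distance $z$. To points $p\in A_i$ and $q\in A_j$, $i\ne j$, attach the number $G_{a_ia_j}(d(A_i,A_j)/z)$. As long as merges have height $z$, equation (4) and induction show that $G_{ac}(d(A,C)/z)$ is the mean of the $ac$ numbers attached to $A\times C$. These distances therefore depend only on the clustering reached.

Moreover, $d(A,C)=z$ exactly when one of the attached numbers is 1. So merges at height $z$ continue until they have assembled the components of the graph joining those $A_i,A_j$ that are at distance $z$. All runs thus leave height $z$ with the same clusters and the same distances. Induction over the successive heights completes the proof. □

We turn to necessity. **In Lemmas 7–11 the rule is assumed to be tie admissible.** Two elementary facts about a continuous function $T$ on an open interval will be used.

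(E1) If $T$ is constant on a right neighborhood of every point, it is constant.

(E2) Suppose that for each compact subinterval there are arbitrarily small $\eta\ne0$ for which $T(t+\eta)-T(t)$ is constant on that subinterval. Then $T$ is affine.

For (E2), note that $T$ is affine along arbitrarily fine arithmetic progressions. Hence it is a uniform limit of affine functions on each compact subinterval.

**Lemma 7.** For each $z>0$ there are a mean $M^z$ on $[z,\infty)$ and increasing bijections $G^z_{ac}=G^z_{ca}$ of $[z,\infty)$, with $G^z_{11}$ the identity, such that

$$G^z_{a+b,c}\big(F_{a,b,c}(x,y,z)\big)=M^z\big(G^z_{ac}(x)^{[a]},\,G^z_{bc}(y)^{[b]}\big). \tag{7}$$

The functions $G^z_{ac}(x)$ and $M^z(x,y)$ are jointly continuous in all their variables, including $z$. Also, any prescribed cluster sizes and positive distances between clusters occur at some stage of some run.

*Proof.* Call a set a *block* if all distances within it equal $z$. Suppose a data set is a disjoint union of blocks and has no distance below $z$. Under merges within blocks, distances within a block remain $z$ and all other distances remain at least $z$. Hence the blocks may be assembled in any order.

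Take two blocks $A,C$, and let $X$ be the $a\times c$ matrix of distances between them. By tie admissibility, all orders of assembly give the same distance $L(X)$. The function $L$ is continuous and increases strictly when all entries do. It is invariant under transposition and under permutations of rows or columns. If the rows are split into matrices $X'$ and $X''$ with $a'$ and $a''$ rows, then

$$L(X)=F_{a',a'',c}\big(L(X'),L(X''),z\big). \tag{8}$$

The same holds for columns. Splitting rows and then columns shows that $L(X)$ depends on any submatrix $Y$ only through $L(Y)$.

Let $\Psi^z_{ac}(t)$ be the value of $L$ on the $a\times c$ matrix with all entries $t$. By (8), (U2) and (U3), this is an increasing bijection of $[z,\infty)$, jointly continuous in $z$ and $t$. Its inverse $G^z_{ac}$ is then jointly continuous too.

For a column $X$ of length $a$, define $M^z(X)=G^z_{a1}(L(X))$. The submatrix property shows that $M^z$ is a mean. In particular $M^z(x,y)=G^z_{21}(f(x,y,z))$, which is jointly continuous.

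Now let $X$ have $c$ columns, each equal to $(s^{[a]},t^{[b]})$. Replacing each column by its mean gives $L(X)=\Psi^z_{a+b,c}(M^z(s^{[a]},t^{[b]}))$. Comparing with (8) proves (7).

Finally, to realize sizes $a_i$ and distances $x_{ij}$, take $z=\min x_{ij}$. Use blocks of sizes $a_i$, with all distances between the $i$th and $j$th equal to $G^z_{a_ia_j}(x_{ij})$. □

Runs may therefore be started from any clusters and distances. We keep the notation $\Psi^z_{ac}$ for the inverse of $G^z_{ac}$. The next lemma links different heights under the condition

(N) for every $z$ there is a $w$ with $f(w,z,z)>z$.

Every strict rule satisfies (N).

**Lemma 8.** If (N) holds, then $M^z(x,y)$ does not depend on $z\in(0,\min(x,y)]$.

*Proof.* Fix $x,y>z$ and put $s=\min(x,y)$. Every $h$ slightly larger than $z$ satisfies $h<s$ and $h<f(s,s,z)$, and equals $f(w,z,z)$ for some $w$. By (E1) and continuity, it suffices to prove that $\mu=M^z(x,y)$ equals $\nu=M^h(x,y)$ for such $h$.

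Let $P=\{p_1,p_2,p_3\}$ and $Q=\{q_1,q_2\}$, with

$$d(p_1,p_2)=d(p_2,p_3)=z,\qquad d(p_1,p_3)=w,\qquad d(q_1,q_2)=h.$$

Let the distances between $P$ and $Q$ form a $3\times2$ matrix $X$ with entries at least $s$. A run may begin with $p_1p_2$ or with $p_2p_3$. It may then complete $P$ and $Q$ in either order, both at height $h$. All four runs give the same $d(P,Q)$.

If $P$ is completed first, beginning with $p_1p_2$, then $d(P,q_j)$ is the value at the $j$th column of

$$H(x_1,x_2,x_3)=F_{2,1,1}\big(f(x_1,x_2,z),x_3,h\big).$$

This function is symmetric in $x_1,x_2$. By tie admissibility it is also symmetric in $x_1,x_3$, so it is fully symmetric. Since

$$d(P,Q)=F_{1,1,3}\big(H(\text{column }1),H(\text{column }2),h\big), \tag{9}$$

the distance $d(P,Q)$ is invariant under permutations of the rows.

If instead $Q$ is completed first, then $d(P,Q)$ is seen to depend on the third row only through its mean $M^h$. By the symmetry just proved, the same is true of every row.

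Take the rows to be $(x,y)$, $(y,x)$, $(t,t)$, with $t\ge s$. Both columns give the value $H(\mu,\mu,t)$, because $f(x,y,z)=f(\mu,\mu,z)$. On the other hand, the first two rows may be replaced by $(\nu,\nu)$ without changing $d(P,Q)$. By (9) and (U2),

$$H(\mu,\mu,t)=H(\nu,\nu,t)\qquad(t\ge s).$$

If $\mu<\nu$, this gives

$$H(\nu,\nu,\nu)=H(\mu,\mu,\nu)\le H(\nu,\mu,\nu)=H(\nu,\nu,\mu)=H(\mu,\mu,\mu),$$

contrary to (U2). The case $\nu<\mu$ is symmetric. □

**Lemma 9.** Suppose the rule is strict, or is unit admissible and satisfies (N). Then either $M^z=\max$ for all $z$, or there is a scale $\varphi$ such that, for all $z$,

$$M^z(t_1,\dots,t_n)=\varphi^{-1}\Big(\frac1n\sum_i\varphi(t_i)\Big). \tag{10}$$

The first case does not occur for strict rules. For unit admissible rules, $\varphi$ may be taken to be some $\varphi_r$.

*Proof.* By Lemma 8, $m(x,y)=M^z(x,y)$ is defined on all of $(0,\infty)^2$. It is *bisymmetric*:

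$$m(m(x,y),m(s,t))=m(m(x,s),m(y,t)),$$

because both sides equal $M^z(x,y,s,t)$. If the rule is strict, then $m$ is strictly increasing in each variable.

Suppose instead that the rule is unit admissible. Then $m$ is homogeneous, since it is determined by $f(x,y,z)=f(m,m,z)$. We show that $m$ is either the maximum or strictly increasing. This is closely related to the results of reference (13), but a direct argument is short.

First suppose $m(p,q)=p$ for some $q>p$. Then $m(p,w)=p$ for all $w\in[p,q]$. If such a $w$ has the form $m(p,y)$, bisymmetry gives

$$w=m(w,m(p,y))=m(m(w,p),m(w,y))=m(p,m(w,y))=m(m(p,w),m(p,y))=m(p,w)=p.$$

So the continuous function $y\mapsto m(p,y)$ omits $(p,q]$, and hence equals $p$ for all $y\ge p$. By homogeneity $m=\min$, which contradicts (N). In the same way, $m(p,q)=p$ for some $q<p$ implies $m=\max$.

Otherwise $m(p,q)\ne p$ whenever $p\ne q$. The sequence $t_0=x$, $t_{i+1}=m(t_i,y)$ is monotone and bounded. Its limit $\ell$ satisfies $m(\ell,y)=\ell$, so $\ell=y$. Also $t_i=M^z(x,y^{[2^i-1]})$ for small $z$. If $m(x,y)=m(x,y')$, the entries $y$ of this list can be changed to $y'$ one at a time without changing its mean. Letting $i\to\infty$ gives $y=y'$. Thus $m$ is strictly increasing.

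Aczél's theorem[14] states that a continuous, symmetric, bisymmetric operation on an interval, strictly increasing in each variable and with $m(x,x)=x$, has the form $\varphi^{-1}((\varphi(x)+\varphi(y))/2)$ with $\varphi$ continuous and strictly increasing. Any two entries of a list may then be replaced by two others with the same sum of $\varphi$-values. Finitely many such replacements make the list constant, which proves (10). Similarly, $m=\max$ implies $M^z=\max$.

For a unit admissible rule, the construction in Lemma 7 gives $M^{\lambda z}(\lambda X)=\lambda M^z(X)$. The only homogeneous means of the form (10) on $(0,\infty)$ are the power means, including the geometric mean [reference (15), Theorem 84]. □

The superscript on $M$ can now be dropped.

**Lemma 10.** Assume the hypothesis of Lemma 9. If $M=\max$, the rule is farthest neighbor. In case (10), there are scales $U_{ac}=U_{ca}$, with $U_{11}=\varphi$, such that

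$$U_{a+b,c}(F)-U_{a+b,c}(z)=\big[U_{ac}(x)-U_{ac}(z)\big]+\big[U_{bc}(y)-U_{bc}(z)\big] \tag{11}$$

and

$$U_{ac}(\infty)-U_{ac}(z)=ac\,\omega(z),\qquad\text{where }\ \omega(z)=\varphi(\infty)-\varphi(z)\in(0,\infty]. \tag{12}$$

*Proof.* Fix $j\ge2$, $k\ge1$ and $s_0>z$. Start from clusters $A,B,C,K$ of sizes $j-1,1,1,k$, with $d(A,B)=d(B,C)=z$ and $d(A,C)=w>z$. Let the distances from $K$ to $A,B,C$ be

$$\Psi^z_{j-1,k}(s_1),\qquad \Psi^z_{1k}(s_2),\qquad \Psi^z_{1k}(s_3),\qquad\text{with all } s_i>s_0.$$

Compare merging $A$ with $B$ and then with $C$, and merging $B$ with $C$ and then with $A$. In both orders the second height tends to $z$ as $w\downarrow z$. After the first merge, all distances to $K$ exceed $\min_{i\le j}\Psi^z_{ik}(s_0)>z$. So both orders are runs when $w$ is near $z$, whatever the $s_i$. By (7) and Lemma 9, the second height $h$ of the first order exceeds $z$. It therefore takes every value slightly above $z$.

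Put $T_{ik}=G^h_{ik}\circ\Psi^z_{ik}$ on $(s_0,\infty)$. In the first order, two applications of (7) give

$$G^h_{j+1,k}\big(d(A\cup B\cup C,K)\big)=M\Big(T_{jk}\big(M(s_1^{[j-1]},s_2)\big)^{[j]},\ T_{1k}(s_3)\Big). \tag{13}$$

The second order shows that (13) depends on $s_2,s_3$ only through $M(s_2,s_3)$.

Suppose $M=\max$. Comparing $(s_1,s_2,s_3)=(s,s,t)$ with $(s,t,s)$, for $s<t$, gives

$$\max\{T_{jk}(s),T_{1k}(t)\}=\max\{T_{jk}(t),T_{1k}(s)\}.$$

Both functions are strictly increasing, so $T_{jk}(t)=T_{1k}(t)$. Applying this also with $(k,1)$ in place of $(j,k)$ when $k\ge2$, we get $T_{jk}=T_{1k}=T_{k1}=T_{11}$, the identity, for $h$ near $z$. Since $s_0>z$ was arbitrary, (E1) shows that $G^z_{ac}(x)$ is independent of $z$. It equals $G^x_{ac}(x)=x$, and (7) becomes $F=\max(x,y)$.

In case (10), put $\tilde T_{ik}=\varphi\circ T_{ik}\circ\varphi^{-1}$. Give $(\varphi(s_1),\varphi(s_2),\varphi(s_3))$ the values $(t,t+\varepsilon,t')$ and $(t,t,t'+\varepsilon)$. Then

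$$j\big[\tilde T_{jk}(t+\varepsilon/j)-\tilde T_{jk}(t)\big]=\tilde T_{1k}(t'+\varepsilon)-\tilde T_{1k}(t').$$

By (E2), $\tilde T_{1k}$ and $\tilde T_{jk}$ are affine, and their slopes are equal. As before, all these slopes equal that of $\tilde T_{11}$, which is 1.

By (E1), the difference $\varphi(G^z_{ac}(x))-\varphi(G^z_{ac}(x'))$ is therefore independent of $z\le\min(x,x')$. So the functions $\varphi\circ G^z_{ac}$ differ by constants on their common domains. Since $G^z_{ac}(z)=z$, there is a scale $U_{ac}$ with

$$U_{ac}(x)-U_{ac}(z)=ac\,\big[\varphi(G^z_{ac}(x))-\varphi(z)\big]\qquad(x\ge z>0).$$

Equation (11) follows from (7) and (10). Letting $x\to\infty$ gives (12). □

**Lemma 11.** In case (10) of Lemma 10, the rule is $W(\varphi,\theta)$ for some $\theta\in(-1,\infty]$.

*Proof.* Add constants so that $\varphi$ and all $U_{ab}$ vanish at 1. Define

$$\Delta^k_{ab}=U_{ak}+U_{bk}-U_{a+b,k}.$$

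Fix $z$ and write $\omega=\omega(z)$. When all distances are at least $z$, call

$$E(A,B)=U_{ab}(d(A,B))-U_{ab}(z)$$

the *gap* between $A$ and $B$. By (12), a gap can be given any value in $[0,\omega)$. A pair with gap 0 is a closest pair. Define a continuous function $R^k_{ab}$, with $R^k_{ab}(0)=0$, by

$$R^k_{ab}\big(U_{ab}(h)-U_{ab}(z)\big)=\Delta^k_{ab}(h)-\Delta^k_{ab}(z)\qquad(h\ge z).$$

Equation (11), applied at height $h=d(A,B)$, becomes

$$E(A\cup B,K)=E(A,K)+E(B,K)-R^k_{ab}\big(E(A,B)\big). \tag{14}$$

Suppose two runs each unite the same starting clusters into a single cluster. Add a cluster $K$ so far away that both remain runs, which is possible by (U3). By (14) and tie admissibility, *the terms $R^k_{ab}(E(A,B))$ have the same sum over the merges of the two runs.* We apply this to two configurations.

*Three clusters.* Let $E(A,B)=E(B,C)=0$ and $E(A,C)=e\in[0,\omega)$. The two ways of breaking the tie give $R^k_{a+b,c}(e)=R^k_{a,b+c}(e)$. So on $[0,\omega)$ the function $R^k_{ab}$ depends only on $k$ and $n=a+b$. Denote it by $R^k_n$.

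*Four clusters.* Let $n\ge3$. Take clusters $A_1,A_2,A_3,C$ of sizes $1,1,n-2,c$, with

$$E(A_1,A_2)=E(A_2,A_3)=E(A_3,C)=0,\qquad E(A_1,A_3)=e,\qquad E(A_1,C)=E(A_2,C)=t/2.$$

Here $t$ ranges over a compact subinterval of $(0,\omega)$, and $e>0$ is sufficiently small.

One run merges $A_1$ with $A_2$, then $A_3$ with $C$, and finally the two unions, whose gap is $t+e$. Another run merges $A_2$ with $A_3$ first. The union has gap $e$ from $A_1$, while both gaps to $C$ are $t/2$. For small $e$ it is therefore merged with $A_1$ next, and the last gap is $t-R^c_n(e)$. Hence

$$R^k_{n+c}(t+e)-R^k_{n+c}\big(t-R^c_n(e)\big)=R^k_n(e). \tag{15}$$

The step $\eta=e+R^c_n(e)$ tends to 0 with $e$. It is not zero, for otherwise (15) with $k=c$ would give $R^c_n(e)=0$ and then $e=0$. By (E2), $R^k_N$ is linear on $[0,\omega)$ for every $N\ge4$. Let $\rho(N,k)$ be its slope.

For $a+b\ge4$, this says that $\Delta^k_{ab}\circ U_{ab}^{-1}$ is affine on $[U_{ab}(z),U_{ab}(z)+\omega(z))$. Since $\omega$ is positive and nonincreasing, the interiors of these intervals cover the range of $U_{ab}$. So the slope does not depend on $z$, and

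$$\Delta^k_{ab}=\rho(a+b,k)\,U_{ab}\qquad(a+b\ge4). \tag{16}$$

Equation (15) now gives

$$\rho(n,k)=\rho(n+c,k)\,\big(1+\rho(n,c)\big)\qquad(n\ge4;\ c,k\ge1). \tag{17}$$

*The slopes.* Taking $k=c$ in (17) shows that $1+\rho(n,c)\ne0$. Hence $\rho(n,k)=q_k/\sigma_n$, where $q_k=\rho(4,k)$ and $\sigma_n\ne0$. If all $q_k$ vanish, put $\theta=\infty$. Otherwise (17) says that $\sigma_{n+c}=\sigma_n+q_c$. Then $\sigma_n$ is an arithmetic progression and $q_c=cq_1$. In both cases

$$\rho(n,k)=\frac{k}{n+\theta}\qquad(n\ge4),$$

where $\theta$ is real or $\infty$.

*Small clusters.* Let $a,b$ be arbitrary, take $c\ge3$, and put $N=a+b+c$. From the definition,

$$\Delta^k_{ab}+\Delta^k_{a+b,c}=\Delta^k_{bc}+\Delta^k_{a,b+c}.$$

Apply (16) to the last three terms, and substitute

$$U_{a+b,c}=U_{ac}+U_{bc}-\Delta^c_{ab},\qquad U_{a,b+c}=U_{ab}+U_{ac}-\rho(b+c,a)U_{bc}.$$

The terms in $U_{bc}$ cancel by (17), leaving

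$$\Delta^k_{ab}=\rho(N,k)\big(U_{ab}+\Delta^c_{ab}\big).$$

If $\theta=\infty$, then $\Delta^k_{ab}=0$. Otherwise $\Delta^k_{ab}=kY$ for a function $Y$ independent of $k$, and $(N+\theta)Y=U_{ab}+cY$. Thus $(a+b+\theta)Y=U_{ab}$, so $a+b+\theta\ne0$. For all $a,b,k$ we conclude that

$$U_{a+b,k}=U_{ak}+U_{bk}-\frac{k}{a+b+\theta}\,U_{ab}. \tag{18}$$

*The coefficients.* Taking $b=k=1$, and then $b=1$, shows that (18) determines every $U_{ak}$ from $U_{11}=\varphi$. The value $\theta=-1$ gives $U_{22}=0$, which is not a scale. For the remaining values of $\theta$, the numbers (2) are defined and satisfy the identity (6). Hence $U_{ab}=u_{ab}\varphi$.

Suppose $\theta$ is finite. Positivity of $u_{aa}=(1+\theta)a^2/(a+\theta)$ for large $a$ forces $\theta>-1$. Also $u_{21}=2-1/(2+\theta)\ne2$, so (12) forces $\omega=\infty$. Thus $\varphi$ is unbounded above. In every case, (11) and (6) now give (3). □

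The lemmas together yield the classification.

**Theorem 12.** (i) A strict update rule is tie admissible if and only if it is one of the rules $W(\varphi,\theta)$.

(ii) A unit admissible update rule is tie admissible if and only if it is one of the following:

- (a) $W(\varphi_r,\theta)$, with $r\ge0$ and $-1<\theta\le\infty$, or with $r<0$ and $\theta=\infty$;
- (b) farthest neighbor;
- (c) a chaining rule.

*Proof.* Farthest neighbor computes the largest distance between two clusters, so it is tie admissible. Lemma 6 gives sufficiency in the other cases. Lemmas 9–11 give necessity in (i). They also give (a) or (b) for a unit admissible rule satisfying (N), since $\varphi_r$ is unbounded above exactly when $r\ge0$.

If (N) fails for a unit admissible rule, homogeneity gives $f(w,1,1)=1$ for all $w\ge1$. Then $M^1(1,w)=1$. Replacing entries two at a time shows that $M^1$ equals 1 on every list containing 1. Equation (7) at $z=1$, together with homogeneity, is then equation (4). □

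In particular, a strict tie admissible rule is determined by what it does to three points.

**Corollary 13.** Let $\varphi$ be a scale that is unbounded above, and let $\beta<1$. A strict tie admissible rule satisfying

$$\varphi(f(x,y,z))=\tfrac{1-\beta}{2}\big(\varphi(x)+\varphi(y)\big)+\beta\varphi(z)$$

exists if and only if $-1<\beta\le0$. It is unique, and is $W(\varphi,\theta)$ with $\beta=-1/(3+2\theta)$. The flexible method, which uses the displayed coefficients for all cluster sizes, is never tie admissible.

*Proof.* By Theorem 12 such a rule is some $W(\psi,\theta)$. The function $f$ determines the mean of two numbers, so $\psi\circ\varphi^{-1}$ preserves midpoints and is affine. We may thus take $\psi=\varphi$. Equation (3) with $a=b=c=1$ gives $\beta=-1/(3+2\theta)$, which maps $(-1,\infty]$ bijectively onto $(-1,0]$. Equal coefficients for $\varphi(x)$ and $\varphi(y)$ at all sizes would require $u_{21}=u_{11}$, that is, $\theta=-1$. □

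## 3. CHARACTERIZATION OF THE FARTHEST-NEIGHBOR, AVERAGE, WARD AND CHAINING ALGORITHMS

Further conditions separate the algorithms of Theorem 12. The first is due to Chen and Van Ness.[16]

**Definition 14.** An update rule is *metric admissible* if, whenever the initial distances satisfy the triangle inequality, so do the distances between clusters at every stage of every run.

**Theorem 15.** An update rule is unit, tie and metric admissible if and only if it is farthest neighbor or average linkage of some order $r\ge1$.

*Proof.* For these rules, $d(A,C)$ is the $L^r$ norm of $d(p,q)$ for independent uniform points $p\in A$, $q\in C$, with $1\le r\le\infty$. Minkowski's inequality on $A\times B\times C$ gives metric admissibility.

For the converse, use Theorem 12. Take the points $-1,0,1,2$ on the line and merge $0$ with $1$. The triangle inequality requires $2f(1,2,1)\ge3$. This fails for chaining rules, where $f(1,2,1)=1$. It also fails for average linkage of order $r<1$.

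It remains to exclude finite $\theta$. Take two sets $A,B$ of size $a$ and one further point $p$. Let distances within $A$ and within $B$ be 1, and all other distances 2. This is a metric. Once $A$ and $B$ are assembled, equation (5) gives

$$\varphi_r(d(A,B))=\varphi_r(1)+\frac{a^2}{u_{aa}}\,\delta,\qquad \varphi_r(d(A,p))=\varphi_r(d(B,p))=\varphi_r(1)+\frac{a}{u_{a1}}\,\delta,$$

where $\delta=\varphi_r(2)-\varphi_r(1)$. Here $a^2/u_{aa}\to\infty$ while $a/u_{a1}<2$. So the triangle inequality fails for large $a$. □

In reference (2), the coefficients depend on the cluster sizes only through their proportions. The corresponding restriction here leaves just two values of $\theta$.

**Theorem 16.** Let an update rule be strict and unit admissible, and let it depend on $a,b,c$ only through their ratios. It is tie admissible if and only if it is average linkage of some order $r$, or Ward's method of some order $r\ge0$. The first case is distinguished by the identity $f(x,x,z)=x$.

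*Proof.* Both families have the stated properties. Conversely, by Theorem 12 the rule is some $W(\varphi_r,\theta)$. For finite $\theta$ and $a=b=c$, the coefficient of $\varphi_r(x)$ in $\varphi_r(F)$ is

$$\frac{u_{aa}}{u_{2a,a}}=\frac{2a+\theta}{3a+2\theta}.$$

This is independent of $a$ only when $\theta=0$. Finally, (3) shows that $f(x,x,z)=x$ holds identically exactly when $\theta=\infty$. □

The *dendrogram* of a run is the matrix of heights at which pairs of points are first united. Jardine and Sibson[17] argued for nearest neighbor partly because its dendrogram is well defined and continuous in the data, unlike those of its usual competitors. Carlsson and Mémoli[18] established a stronger form of stability for it. The next theorem finds all unit admissible rules with these two properties of Jardine and Sibson.

**Theorem 17.** For a unit admissible update rule, the following are equivalent.

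(i) On every data set, all complete runs give the same dendrogram.

(ii) For each number of points, the dendrogram extends continuously from the data sets without ties to all data sets.

(iii) The rule is a chaining rule.

Nearest neighbor is the only such rule in which $F$ does not depend on $z$.

*Proof.* The limit and perturbation arguments in Lemma 5 show that (i) and (ii) are equivalent. Lemma 6 shows that (iii) implies (i).

Assume (i). The distance between clusters $A$ and $B$ in a run is the last height of a complete run on $A\cup B$. It is therefore determined by the data, and the rule is tie admissible. Next take three points with $d(p_1,p_2)=d(p_2,p_3)=z$ and $d(p_1,p_3)=w\ge z$. One run unites $p_2$ and $p_3$ at height $z$, and another does so at height $f(w,z,z)$. Hence $f(w,z,z)=z$, which leaves only case (c) of Theorem 12.

A chaining rule satisfies $F(x,y,\min(x,y))=\min(x,y)$. If it does not depend on $z$, it is nearest neighbor. □

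For example, let $M$ be 1 plus the geometric mean of the numbers $t_i-1$, and let every $G_{ac}$ be the identity. This gives

$$F_{a,b,c}(x,y,z)=z+(x-z)^{a/(a+b)}(y-z)^{b/(a+b)}.$$

Like average linkage, this rule lies strictly between $x$ and $y$ whenever $z<x<y$. Like nearest neighbor, it has a dendrogram that is independent of tie breaking and continuous in the data.

## 4. CONCLUSIONS

The Lance and Williams formula was introduced as a convenient way to write several algorithms at once. For strict update rules it is a necessity. If the distance between two clusters is to be well defined, the recurrence must be linear on some scale, and all its coefficients are fixed by one number. Average linkage and Ward's method correspond to two values of that number. The flexible method is not tie admissible, but for each $-1<\beta\le0$ exactly one strict tie admissible rule agrees with it on three points. The customary choice $\beta=-\tfrac14$ leads to $\theta=\tfrac12$.

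Chen and Van Ness[2] suggested that invariance under all monotone transformations may be too strong a demand. If only the unit may change, Theorem 12 gives the full range of tie admissible update rules. Adding metric admissibility leaves the power mean linkages from average linkage to farthest neighbor.

These conclusions concern the rules of Definition 1, with tie admissibility required on all positive dissimilarities. Rules with $F(z,z,z)\ne z$, rules that store further information about each cluster or pair of clusters, and tie admissibility on metric or Euclidean data alone are not classified here.
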